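\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{conditions}[theorem]{Conditions}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Lin}{\mathcal{L}}
\newcommand{\lb}[1]{\underline{#1}}
\newcommand{\ub}[1]{\overline{#1}}
\DeclareMathOperator{\wid}{wid}
\DeclareMathOperator{\rad}{rad}
\DeclareMathOperator{\magn}{mag}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\clip}{clip}

\title{Exponential worst-case width of Hessian matrix spectral bounds\\
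from eigenvalue arithmetic with arbitrary codelists}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper proves limits on the accuracy of eigenvalue arithmetic, which bounds the
spectrum of a Hessian matrix on a hyperrectangle by passing intervals through a
codelist. We allow codelists of any length, arbitrary twice continuously
differentiable unary operations, and exact ranges for all intermediate values and
gradients. The propagation rules must satisfy three width inequalities, which hold
for M\"onnigmann's method and for its sparse improvement by Schulze Darup and
M\"onnigmann.

For every even $n\ge4$ we show that there is a multilinear polynomial with Hessian
eigenvalues in $[-1,1]$ on $[-1,1]^n$ for which every such computation returns an
interval of width at least $c\,2^{n/60}n^{-5/2}$, where $c>0$ is an absolute constant.
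For polynomials of unrestricted degree with the same eigenvalue range, the best
attainable width is unbounded in every fixed dimension $n\ge61$. For quadratic
functions its worst case has order $\sqrt n$. The sparse method attains this order,
whereas the original method only attains $n$. All results concern the width of the
interval obtained from one codelist, not either endpoint alone.
\end{abstract}

\section{Introduction}
\label{sec:intro}

We investigate how far the eigenvalue arithmetic of M\"onnigmann \cite{M11} and its
improvement by Schulze Darup and M\"onnigmann \cite{SM16} can be pushed. Both methods
receive a twice continuously differentiable function $\varphi$ of $n$ variables in the
form of a codelist, together with a hyperrectangle $\B$. They return an interval
$[\lambda_\varphi]$ such that
\begin{equation}
\label{eq:problem}
[\lambda_{\min}(\nabla^2\varphi(x)),\lambda_{\max}(\nabla^2\varphi(x))]
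\subseteq[\lambda_\varphi]\qquad\text{for all }x\in\B .
\end{equation}
Throughout the paper $\B=[-1,1]^n$ with $n\ge2$. We call $\varphi$ \emph{normalized} if
\eqref{eq:problem} holds for the interval $[-1,1]$.

Such intervals serve to detect convexity and to build convex relaxations in global
optimization \cite{ADFN98}. The classical route to them computes an interval Hessian
and applies Gershgorin's criterion or the method of Hertz and Rohn \cite{H92,R94}.
Eigenvalue arithmetic needs no interval matrix and costs only $\mathcal O(n)$ operations
per codelist line. Its sparse version matches or beats Hertz and Rohn's method in about
$82\,\%$ of the cases of a large benchmark \cite{SM16,SKMM14}.

Further improvements suggest themselves. One can enclose the intermediate values and
gradients more tightly, add unary operations, and refine the treatment of sparsity.
Above all, one can rewrite $\varphi$, since the result depends on the codelist and
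the rules of \cite{SM16} reward sparse intermediate functions. This raises the
following question:
\begin{equation}
\label{eq:question}
\text{How narrow can $[\lambda_\varphi]$ be made for a normalized $\varphi$ if all these
options are free?}
\end{equation}

Earlier results do not answer \eqref{eq:question}. The original method returns an
interval containing zero whenever the codelist contains a multiplication
\cite[Rem.~4.3]{M11}, but this obstruction was removed in \cite{SM16}. The examples of
overestimation in \cite{SM16,SKMM14} concern particular codelists. Deciding convexity of
a cubic on a hyperrectangle is NP-hard \cite{AH20}, which says nothing once exact ranges
and arbitrarily long codelists are granted. For function values, rewriting is in fact
very effective: every continuous function on $\B$ can be approximated by a network
whose interval evaluation is nearly exact \cite{BMV20}.

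We show that the situation for spectral bounds is different. Our model, stated in
Conds.~\ref{cond:arith}, contains both published methods. It attaches diagonal bounds
to the Hessian of every line and requires three inequalities for their widths. For a
power of two $k\ge2$, a degree $d\ge2$, and $n=dk$, we obtain a normalized polynomial
with at most $m=k^d$ monomials for which \emph{every} codelist yields
\[
\wid[\lambda_\varphi]\ \ge\ c\,m^{1/30}\,n^{-5/2}
\]
with an absolute constant $c>0$ (Thm.~\ref{thm:main}). The plain monomial codelist
yields a width of at most $n\,m^{1/2}$. Up to powers of $n$, all the options above can
therefore only improve the exponent of $m$. The lower bound is exponential in $n$ for
$k=2$, and it grows faster than any given power of $n$ for a suitable fixed degree. In every
fixed dimension $n\ge61$ no finite width suffices for all normalized polynomials
(Thm.~\ref{thm:fixed}). For normalized quadratic functions we determine the gain due to
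sparsity: the worst-case width for the best codelist drops from $n$ to order $\sqrt n$,
and no rule in the model does better (Thm.~\ref{thm:quadratic}). To our knowledge,
no lower bounds of this kind have been published.

The proof shows that the functions with narrow enclosures form a set too small to fit
random data. Comparing the sizes of function classes in this way goes back to
Vitushkin \cite{V54}. The closest precedent is due to E and Wojtowytsch \cite{EW20}, who
use Rademacher complexity to separate Lipschitz functions from neural networks of fixed
depth and bounded path norm. The dependence of such complexities on the depth is
studied in \cite{BK19,GRS18,NN26}, and we borrow the layerwise use of a contraction
inequality from this literature. These works treat sums and unary operations. Our main
difficulty is multiplication. The standard reduction of a product to squares loses a
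factor of two, and no loss per line is affordable in a codelist of unbounded depth.
Lemma~\ref{lem:product} removes this loss by a change of seminorm.

Section~\ref{sec:notation} fixes the notation and Sect.~\ref{sec:model} states the
model. The estimates for arbitrary codelists are derived in Sect.~\ref{sec:lower}. They
lead to the worst-case examples in Sect.~\ref{sec:examples}. Section~\ref{sec:conclusion}
discusses what remains open.

\section{Notation and Preliminaries}
\label{sec:notation}

For an interval $[a]=[\lb a,\ub a]$ let $\wid[a]=\ub a-\lb a$, $\rad[a]=\wid[a]/2$, and
$\magn[a]=\max\{|\lb a|,|\ub a|\}$. Interval arithmetic satisfies
\begin{equation}
\label{eq:widths}
\wid([a]+[b])=\wid[a]+\wid[b],\qquad \wid([a][b])\ge\magn[a]\,\wid[b].
\end{equation}
The maximum norm of a vector is written $|f|$, and its $1$- and $2$-norms are $|f|_1$
and $|f|_2$. Products of vectors and unary functions of vectors are taken entrywise.
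For a function $y$ on $\B$ we put
\[
\|y\|_\B=\max_{x\in\B}|y(x)|,\qquad G(y)=\max_{x\in\B}|\nabla y(x)|_1 .
\]
The mean value theorem gives $\rad y(\B)\le G(y)$. We write $A\preceq A'$ if $A'-A$ is
positive semidefinite. The function $\clip(z,c)=\max\{-c,\min\{c,z\}\}$, $c\ge0$, is
$1$-Lipschitz in $z$ and satisfies
\begin{equation}
\label{eq:clip}
|z|\le\alpha',\quad |z-\tilde z|\le\alpha\le\alpha'
\qquad\Longrightarrow\qquad |z-\clip(\tilde z,\alpha'-\alpha)|\le\alpha .
\end{equation}
We use three standard facts, the first of which is the Sudakov--Fernique inequality.

\begin{lemma}[Gaussian suprema \cite{BLM13}]
\label{lem:gauss}
Let $g\in\R^m$ be a standard Gaussian vector, let $S\subset\R^m$ be nonempty with
$|f|_2\le R$ for all $f\in S$, and let $Z=\sup_{f\in S}g^Tf$.
\begin{enumerate}
\item[(i)] If $\Psi:S\to\R^m$ is $1$-Lipschitz in the $2$-norm, then
$\E\sup_{f\in S}g^T\Psi(f)\le\E Z$.
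\item[(ii)] The probability of $Z>\E Z+z$ is at most $\exp(-z^2/(2R^2))$ for $z\ge0$.
\item[(iii)] If $S$ has $M$ elements, then $\E Z\le R\sqrt{2\ln M}$.
\end{enumerate}
\end{lemma}

\section{Width inequalities for the direct computation of eigenvalue bounds}
\label{sec:model}

A \emph{codelist} is a finite sequence of functions $y_k$ on $\B$. It starts with
$y_k=x_k$ for $k\le n$. Every later line has one of the forms $y_i+y_j$, $r(y_i)$, or
$y_iy_j$ with $i,j<k$. Here $r$ may be any function that is twice continuously
differentiable near $y_i(\B)$, and it may change from line to line. The codelist
represents $\varphi$ if its last line equals $\varphi$ on $\B$. We consider extended
codelists of the following kind.

\begin{conditions}
\label{cond:arith}
Every line carries intervals $[\lambda_{k,1}],\dots,[\lambda_{k,n}]$ such that
\begin{equation}
\label{eq:valid}
\diag(\lb\lambda_{k,1},\dots,\lb\lambda_{k,n})\preceq\nabla^2y_k(x)\preceq
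\diag(\ub\lambda_{k,1},\dots,\ub\lambda_{k,n})\qquad\text{for all }x\in\B .
\end{equation}
The result $[\lambda_\varphi]$ contains the $n$ intervals of the last line. The total
widths $\sigma_k=\sum_{l=1}^n\wid[\lambda_{k,l}]$ satisfy
\begin{align}
\sigma_k&\ge\sigma_i+\sigma_j&&\text{if }y_k=y_i+y_j,\label{eq:sum}\\
\sigma_k&\ge\|r'(y_i)\|_\B\,\sigma_i+\|r''(y_i)\|_\B\,G(y_i)^2
 &&\text{if }y_k=r(y_i),\label{eq:comp}\\
\sigma_k&\ge\|y_j\|_\B\,\sigma_i+\|y_i\|_\B\,\sigma_j+2\,G(y_i)\,G(y_j)
 &&\text{if }y_k=y_iy_j\label{eq:prod}
\end{align}
whenever $y_k$ depends on more than two variables.
\end{conditions}

The inequalities charge each term of the sum, chain, and product rule separately. They
refer only to the true ranges of values and gradients. Every variable may have its own
interval, and lines in at most two variables may receive any valid bounds. We denote by
$W(\varphi)$ the infimum of $\wid[\lambda_\varphi]$ over all extended codelists that
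represent $\varphi$ and satisfy Conds.~\ref{cond:arith}.

We recall the two published methods as far as needed. The \emph{original method}
\cite[Thm.~3.1]{SM16} stores one interval $[\lambda_k]$ per line. The \emph{sparse
method} \cite[Prop.~4.17]{SM16} stores a set $\Lin_k$ of variables on which $y_k$
depends at most linearly, and an interval $[\lambda_k^\dagger]$ for the Hessian reduced
to the complement $\Lin_k^c$. For hyperrectangles $[a],[b]$ of dimension at least two,
both enclose the spectra of $aa^T$ and $ab^T+ba^T$ by
\[
[\Lambda_s]=\Big[0,\sum\nolimits_l(\magn[a_l])^2\Big]\qquad\text{and}\qquad
[\Lambda_t]=[-\beta,\beta]+\sum\nolimits_l[a_l][b_l],
\]
where $\beta^2=\sum_l(\magn[a_l])^2\sum_l(\magn[b_l])^2$.

\begin{lemma}[the published methods belong to the model]
\label{lem:model}
The original and the sparse method satisfy Conds.~\ref{cond:arith}. This remains true if
their enclosures of values and gradients are replaced by the exact ranges.
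\end{lemma}

\begin{proof}
For the sparse method put $[\lambda_{k,l}]=[\lambda_k^\dagger]$ for $l\in\Lin_k^c$ and
$[\lambda_{k,l}]=[0,0]$ otherwise. Then \eqref{eq:valid} and the condition on
$[\lambda_\varphi]$ follow from \cite[Sect.~4]{SM16}, where the rules are established
for arbitrary valid enclosures of values and gradients.

The rules for a sum add intervals that contain those of the nonlinear operands. The
only exception is the case of disjoint sets $\Lin_i^c$ and $\Lin_j^c$, in which the
interval hull is taken. In both situations
$\wid[\lambda_{k,l}]\ge\wid[\lambda_{i,l}]+\wid[\lambda_{j,l}]$ for every $l$, which
gives \eqref{eq:sum}. Adding or multiplying by a constant gives \eqref{eq:comp} with
equality.

For the other operations, $\Lin_k^c$ contains all variables on which the operands depend.
We may thus assume that it has $s\ge3$ elements, which excludes the three special
product rules for $2\times2$ Hessians. The Cauchy--Schwarz inequality gives
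\[
s\wid[\Lambda_s]\ge G(y_i)^2,\qquad s\wid[\Lambda_t]\ge2\,G(y_i)\,G(y_j).
\]
Every unary rule has the form $[c]([c'][\Lambda_s]+[c''][\lambda])$. Here
$[\lambda]\supseteq[\lambda_i^\dagger]$, and the coefficients enclose functions with
$cc'=r''(y_i)$ and $cc''=r'(y_i)$. Applying \eqref{eq:widths} and summing over
$\Lin_k^c$ gives \eqref{eq:comp}. Every remaining product rule combines
$[y_j][\lambda_i^\dagger]$ and $[y_i][\lambda_j^\dagger]$ as described for sums, possibly
enlarges the result, and adds $[\Lambda_t]$. This gives \eqref{eq:prod}.

For the original method the same argument applies with $[\lambda_{k,l}]=[\lambda_k]$ for
all $l$ and $s=n$.
\end{proof}

\section{Lower bounds on the width for arbitrary codelists}
\label{sec:lower}

A poor result for one codelist does not imply that $W(\varphi)$ is large.

\begin{example}[two codelists for $\varphi(x)=2x_1^2+2x_2^2$]
For the expression $(x_1+x_2)^2+(x_1-x_2)^2$ the sparse method returns
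$[0,4]+[0,4]=[0,8]$. For the expression $2x_1^2+2x_2^2$ it returns $[4,4]$.
\end{example}

We therefore need a quantity that depends only on the function in a line and grows no
faster than $\sigma_k$. It is constructed in Sect.~\ref{subsec:seminorms} from the
values of the function at finitely many points. Sections~\ref{subsec:comp}
and~\ref{subsec:prod} treat the individual operations, and Sect.~\ref{subsec:all}
combines them.

\subsection{Seminorms for sampled functions}
\label{subsec:seminorms}

The following setting is assumed in the rest of Sect.~\ref{sec:lower} and in the appendix.

\begin{conditions}
\label{cond:sample}
The points $x^1,\dots,x^m\in\B$ are distinct and $m\ge\max\{m_0,(2n+1)^3\}$, where $m_0$
is a sufficiently large absolute constant. A function on $\B$ is identified with the
vector of its values at these points. The subspace $\Q\subset\R^m$ is spanned by the
functions $1$, $x_l$, and $x_l^2$ for $l=1,\dots,n$, and $\Pi$ is the orthogonal projector
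onto $\Q^\perp$.
\end{conditions}

Let $\D\subset\R^m$ consist of the indicator functions of all sets
$\{x\,|\,x_l\in I,\ x_{l'}\in I'\}$ and their negatives, where $I,I'$ are arbitrary
intervals. An interval in one coordinate selects one of at most $m^2$ subsets of the
points, so $\D$ has at most $2n^2m^4\le m^5$ elements. For $\F\subseteq\R^m$ put
\[
\mathcal C(\F)=\{r(f)\,|\,0\le s<1,\ f\in(1-s)\F,\ |f|\le s,\
r:\R\to\R\text{ is $1$-Lipschitz},\ r(0)=0\}
\]
and define
\[
\F_0=\Q+\conv\D,\qquad \F_{l+1}=\Q+\conv(\D\cup\mathcal C(\F_l)),\qquad
\F_\infty=\bigcup\nolimits_l\F_l .
\]
The sets $\F_l$ are increasing, convex, and symmetric. Since $\Q$ contains a vector with
distinct entries, $\F_1$ spans $\R^m$.

\begin{definition}[seminorms $\|\cdot\|_*$ and $K$]
For $f\in\R^m$ let
\[
\|f\|_*=\inf\{c>0\,|\,f\in c\F_\infty\},\qquad
K(f)=\sup_{0<t\le1}\ \inf_{p\in\R^m}\max\big\{t^{-1}|f-p|,\ t^{9}\|p\|_*\big\}.
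\]
We abbreviate $\kappa(f)=\|f\|_*+|f|$.
\end{definition}

Both $\|\cdot\|_*$ and $K$ are seminorms that vanish on $\Q$, and $\kappa$ is a norm.
The passage from $\|\cdot\|_*$ to $K$ is the real interpolation construction of Peetre
\cite{BL76}. If $|u|\le\varrho$, $\mu>K(u)$, and $0<t\le1$, then there is a vector $p$ with
\begin{equation}
\label{eq:approx}
|u-p|\le\mu t,\qquad\|p\|_*\le\mu t^{-9},\qquad|p|\le2\varrho .
\end{equation}
Indeed, we can take $p=0$ if $\mu t\ge\varrho$, and otherwise the third bound follows
from the first.

\begin{lemma}[basic rules for $\|\cdot\|_*$]
\label{lem:basic}
Let $f,h\in\R^m$ and $\theta>0$. If $r$ is $L$-Lipschitz on an interval containing the
entries of $f$, then
\begin{equation}
\label{eq:lip}
\|r(f)\|_*\le L\,\kappa(f).
\end{equation}
Moreover,
\begin{equation}
\label{eq:polar}
\|fh\|_*\le\big(|f|+\theta|h|\big)\big(\theta^{-1}\kappa(f)+\kappa(h)\big).
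\end{equation}
\end{lemma}

\begin{proof}
We may assume $L>0$ and extend $r$ to an $L$-Lipschitz function on $\R$. Let
$c>\|f\|_*$, $C=c+|f|$, and $s=|f|/C$. Then $f/C\in(1-s)\F_l$ for some $l$ and
$|f/C|=s$. The function $z\mapsto(r(Cz)-r(0))/(LC)$ is $1$-Lipschitz and vanishes at
zero. Hence $r(f)\in LC\F_{l+1}$, which proves \eqref{eq:lip}. For \eqref{eq:polar}, apply
\eqref{eq:lip} with $L=2(|f|+\theta|h|)$ to both squares in
$4\theta fh=(f+\theta h)^2-(f-\theta h)^2$.
\end{proof}

\subsection{Estimates for bivariate functions and for compositions}
\label{subsec:comp}

Sums are covered by the triangle inequality for $K$. We turn to the lines that are
exempt from \eqref{eq:sum}--\eqref{eq:prod}.

\begin{lemma}[lines in at most two variables]
\label{lem:base}
If $y_k$ depends on at most two variables and \eqref{eq:valid} holds, then
$K(y_k)\le\sigma_k$.
\end{lemma}

\begin{proof}
Regard $y_k$ as a function on $[-1,1]^2$. Subtract the diagonal quadratic form whose
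Hessian consists of the midpoints of the two relevant intervals. Then subtract the
affine Taylor polynomial at the origin. The resulting function $z$ satisfies
$K(z)=K(y_k)$ and $-\Delta/2\preceq\nabla^2z\preceq\Delta/2$, where $\Delta$ is diagonal with
trace at most $\sigma_k$. By polarization, $|\xi^T\nabla^2z\,\xi'|\le\sigma_k/2$ for
all $\xi,\xi'\in[-1,1]^2$. Integration from the origin gives $G(z)\le\sigma_k/2$ and
$\|z\|_\B\le\sigma_k/4$.

For $0<t\le1$, partition the square into $\lceil1/t\rceil^2\le4t^{-2}$ equal square
cells. Let $p$ take on each cell the value of $z$ at its center. Then
$|z-p|\le\sigma_kt/2$. The indicator functions of the cells lie in $\D$, so
$\|p\|_*\le\sigma_kt^{-2}\le\sigma_kt^{-9}$.
\end{proof}

\begin{lemma}[compositions]
\label{lem:comp}
Let the entries of $u$ lie in $[a]$ and let $r$ be twice continuously differentiable on
$[a]$. Then
\[
K(r(u))\le\max_{[a]}|r'|\;K(u)+2\max_{[a]}|r''|\,(\rad[a])^2 .
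\]
\end{lemma}

\begin{proof}
After a shift, $[a]=[-\varrho,\varrho]$. Let $c$ and $L$ be the midpoint and the radius of
the interval $r'([a])$. Then $|c|+L=\max|r'|$ and $L\le\varrho\max|r''|$. The function
$\tilde r(z)=r(z)-cz$ is $L$-Lipschitz, and we extend it to $\R$ with the same constant.
For $p$ as in \eqref{eq:approx}, we have $|\tilde r(u)-\tilde r(p)|\le L\mu t$, and
\eqref{eq:lip} gives $\|\tilde r(p)\|_*\le L(\mu+2\varrho)t^{-9}$. Thus
$K(\tilde r(u))\le L(K(u)+2\varrho)$. Adding $K(cu)=|c|K(u)$ proves the claim.
\end{proof}

\subsection{Estimate for the product of two functions}
\label{subsec:prod}

For two factors of equal size, \eqref{eq:polar} is worse by a factor of two than what
\eqref{eq:prod} permits. We recover this loss from the approximation error. If two
factors in $[-1,1]$ are known up to errors $\alpha,\alpha'\le1$, their product is known up
to $\alpha+\alpha'-\alpha\alpha'$. After the factors are split into scales, the loss in
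\eqref{eq:polar} is also of second order. The exponent $9$ in the definition of $K$ lets
the gain $\alpha\alpha'$ pay for it.

\begin{lemma}[products]
\label{lem:product}
Let the entries of $u$ and $v$ lie in $[a]$ and $[b]$, respectively. Then
\[
K(uv)\le\magn[b]\,K(u)+\magn[a]\,K(v)+8\rad[a]\rad[b].
\]
\end{lemma}

\begin{proof}
Let $c,c'$ be the midpoints of $[a],[b]$. We have
$uv=cv+c'u-cc'+(u-c)(v-c')$, $\magn[a]=|c|+\rad[a]$, and $\magn[b]=|c'|+\rad[b]$. By
homogeneity it therefore suffices to assume $|u|,|v|\le1$ and to prove
\[
K(uv)\le\mu+\nu,\qquad\text{where }\mu=K(u)+4,\quad\nu=K(v)+4 .
\]
For $0<t\le1$, let $u(t)$ be the vector that \eqref{eq:approx} provides for the constant
$K(u)+1$ and $\varrho=1$. Then
\begin{equation}
\label{eq:ut}
|u-u(t)|\le\mu t,\qquad\kappa(u(t))+1\le\mu t^{-9}.
\end{equation}
Define $v(t)$ in the same way. Now fix $0<t\le1/\max\{\mu,\nu\}$ and put $T=t^{-9}$.

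\emph{Step 1: approximation of the product.}
Let $p=\clip(u(t),1-\mu t)$ and $q=\clip(v(t),1-\nu t)$. By \eqref{eq:clip},
\eqref{eq:lip}, and \eqref{eq:ut},
\[
|u-p|\le\mu t,\quad\kappa(p)\le\mu T,\qquad|v-q|\le\nu t,\quad\kappa(q)\le\nu T .
\]
The identity $uv-pq=p(v-q)+q(u-p)+(u-p)(v-q)$ yields
\begin{equation}
\label{eq:error}
|uv-pq|\le(1-\mu t)\nu t+(1-\nu t)\mu t+\mu\nu t^2=(\mu+\nu)t-\mu\nu t^2 .
\end{equation}

\emph{Step 2: splitting into scales.}
For $j\ge1$ let $\alpha_j=\min\{1,2^j\mu t\}$. Put $P_j=d_j=0$ if $\alpha_j=1$. For the
finitely many other $j\ge1$ define, in decreasing order,
\[
d_j=\clip\big(u(2^jt)-P_{j+1},\,\alpha_{j+1}-\alpha_j\big),\qquad P_j=P_{j+1}+d_j .
\]
Downward induction with \eqref{eq:clip} gives $|u-P_j|\le\alpha_j$. By \eqref{eq:lip} and
\eqref{eq:ut},
\[
\kappa(d_j)\le512^{-j}\mu T+\kappa(P_{j+1}),\qquad
\kappa(P_j)\le512^{-j}\mu T+2\kappa(P_{j+1}).
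\]
A second downward induction bounds both quantities by $\frac54\,512^{-j}\mu T$.
With $p_j=p-P_j$ we obtain, for $j\ge1$,
\begin{equation}
\label{eq:scales}
\begin{aligned}
|d_j|&\le2^j\mu t,&\qquad\kappa(d_j)&\le\tfrac54\,512^{-j}\mu T,\\
|p_j|&\le(1+2^j)\mu t,&\kappa(p_j)&\le\big(1+\tfrac54\,512^{-j}\big)\mu T .
\end{aligned}
\end{equation}
Finally put $d_0=p_1$. Then $p_j=\sum_{i<j}d_i$, $p=\sum_{j\ge0}d_j$, and
\begin{equation}
\label{eq:total}
\sum\nolimits_{j\ge0}|d_j|\le(\mu t+\alpha_1)+(1-\alpha_1)=1+\mu t .
\end{equation}
The same construction for $v$ gives $q=\sum_{j\ge0}e_j$ and $q_j=\sum_{i<j}e_i$. These
vectors satisfy \eqref{eq:scales} and \eqref{eq:total} with $\nu$ in place of $\mu$.

\emph{Step 3: the seminorm of $pq$.}
Put $E=\mu\nu tT$ and write
\[
pq=d_0e_0+\sum\nolimits_{j\ge1}\big(d_jq_{j+1}+e_jp_j\big).
\]
Apply \eqref{eq:polar} to $d_0e_0$ with $\theta=\mu/\nu$. Since $|d_0|\le3\mu t$ and
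$|e_0|\le3\nu t$, we get
\[
\|d_0e_0\|_*\le2\big(1+\tfrac5{2048}\big)\big(|d_0|\nu T+|e_0|\mu T\big)
\le|d_0|\nu T+|e_0|\mu T+6.03\,E .
\]
For $j\ge1$, apply \eqref{eq:polar} to $d_jq_{j+1}$ with $\theta=32^{-j}\mu/\nu$. By
\eqref{eq:scales},
\begin{align*}
\|d_jq_{j+1}\|_*&\le\big(|d_j|+3\cdot16^{-j}\mu t\big)\big(1+\tfrac32\,16^{-j}\big)\nu T\\
&\le|d_j|\nu T+\big(\tfrac32\,8^{-j}+3\cdot16^{-j}+\tfrac92\,256^{-j}\big)E .
\end{align*}
The coefficients of $E$ sum to $\frac3{14}+\frac15+\frac9{510}<0.44$. The same estimate
holds for $e_jp_j$ with the roles of the two factors exchanged. We add all terms and use
\eqref{eq:total}, which contributes another $2E$. Since $2+6.03+0.88<9$, this gives
\begin{equation}
\label{eq:cost}
\|pq\|_*\le(\mu+\nu)T+9E .
\end{equation}

\emph{Step 4: change of parameter.}
Let $s=\mu\nu/(\mu+\nu)$ and $\tau=t(1-st)$, and note that $st\le1/2$. Since
$1+9st\le(1-st)^{-9}$, the bounds \eqref{eq:error} and \eqref{eq:cost} imply
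\[
|uv-pq|\le(\mu+\nu)\tau,\qquad\|pq\|_*\le(\mu+\nu)\tau^{-9}.
\]
As $t$ runs through $(0,1/\max\{\mu,\nu\}]$, the parameter $\tau$ takes every value in
$(0,1/(\mu+\nu)]$. For larger $\tau$, both bounds hold with the zero vector in place of
$pq$. Hence $K(uv)\le\mu+\nu$.
\end{proof}

\subsection{Estimate for complete codelists}
\label{subsec:all}

The preceding lemmas show that a narrow enclosure forces $K(\varphi)$ to be small.
Lemma~\ref{lem:small} in the appendix shows that $\F_\infty$ correlates poorly with random
data. Together they give the following statement.

\begin{proposition}[width for functions with random values]
\label{prop:random}
Assume Conds.~\ref{cond:sample} hold and let $g\in\R^m$ be a standard Gaussian vector.
With probability at least $1/2$, every function $\varphi$ that has a codelist and
satisfies $|\varphi(x^s)-g_s|\le1/4$ for $s=1,\dots,m$ obeys
\[
W(\varphi)\ge\frac{m^{1/30}}{800\,n}.
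\]
\end{proposition}

\begin{proof}
Consider any extended codelist that satisfies Conds.~\ref{cond:arith}. We claim
$K(y_k)\le4\sigma_k$ for every line. For lines in at most two variables, which include the
first $n$ lines, this follows from Lem.~\ref{lem:base}. For the others we argue by
induction. Sums are covered by \eqref{eq:sum}. For compositions and products, apply
Lems.~\ref{lem:comp} and~\ref{lem:product} to the ranges of the operands, use
$\rad y(\B)\le G(y)$, and compare with \eqref{eq:comp} and \eqref{eq:prod}. The last line has
$\sigma_k\le n\wid[\lambda_\varphi]$, so
\begin{equation}
\label{eq:KW}
K(\varphi)\le4n\,W(\varphi).
\end{equation}

Let $t=m^{-1/30}$ and
\[
Y=t\,\frac{|g|_2}{\sqrt m}+t^{-9}\sup_{f\in\F_\infty}\frac{g^T\Pi f}{m}.
\]
Splitting $f=(f-p)+p$ as in the definition of $K$ shows that $g^T\Pi f/m\le YK(f)$ for all
$f\in\R^m$. Lemma~\ref{lem:small} gives $\E Y\le t+16m^{-1/3}t^{-9}=17t$. Thus $Y\le68t$
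with probability at least $3/4$.

The variable $|\Pi g|_2^2$ is chi-square distributed with at least $m-m^{1/3}$ degrees of
freedom. For large $m_0$, the number $a=|\Pi g|_2/\sqrt m$ is therefore at least $3/4$
with probability at least $3/4$. If both events occur, every $\varphi$ as in the statement
satisfies
\[
\tfrac38\le a^2-\tfrac a4\le g^T\Pi\varphi/m\le68\,t\,K(\varphi).
\]
The claim follows from \eqref{eq:KW}.
\end{proof}

\section{Worst-case examples}
\label{sec:examples}

It remains to interpolate random values by polynomials with small Hessians. For a power
of two $k$, we use the Sylvester--Hadamard matrix of order $k$. It is symmetric, and its
rows $h_1,\dots,h_k\in\{-1,1\}^k$ are orthogonal.

\begin{theorem}[multilinear polynomials]
\label{thm:main}
There is an absolute constant $c>0$ with the following property. Let $k\ge2$ be a power of
two, and let $d\ge2$, $n=dk$, and $m=k^d$. Let $\mathcal P$ be the set of normalized
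homogeneous multilinear polynomials of degree $d$ in $n$ variables with at most $m$
monomials.
\begin{enumerate}
\item[(i)] There is a $\varphi\in\mathcal P$ for which every extended codelist satisfying
Conds.~\ref{cond:arith} yields $\wid[\lambda_\varphi]\ge c\,m^{1/30}n^{-5/2}$.
\item[(ii)] Every $\varphi\in\mathcal P$ has a codelist for which the original and the
sparse method yield $\wid[\lambda_\varphi]\le n\,m^{1/2}$.
\end{enumerate}
In particular, $c\,2^{n/60}n^{-5/2}\le\sup_{\varphi\in\mathcal P}W(\varphi)\le n\,2^{n/4}$
for $k=2$.
\end{theorem}

\begin{proof}
(i) Split $x$ into $d$ blocks $x_{(1)},\dots,x_{(d)}\in\R^k$. Use the $m$ points
$x^s=(h_{s_1},\dots,h_{s_d})$ with $s\in\{1,\dots,k\}^d$, and put
\[
\psi(x)=\sum_sg_s\prod_{b=1}^d\frac{h_{s_b}^Tx_{(b)}}{k}
\]
for a standard Gaussian vector $g$. This polynomial is homogeneous and multilinear, has at
most $m$ monomials, and satisfies $\psi(x^s)=g_s$.

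At a vertex $x$ of $\B$ we have $\sum_{i=1}^k(h_i^Tx_{(b)})^2=k^2$ for each block, so
$\psi(x)$ is a standard Gaussian variable. A multilinear function attains its extrema at
vertices. Hence $\|\psi\|_\B\le2\sqrt n$ except with probability at most
$2^{n+1}e^{-2n}<1/4$. The Hessian of $\psi$ has zero diagonal, and every other entry is a
signed average of four values of $\psi$ on $\B$. Its largest spectral norm $R$ on $\B$
is therefore at most $n\|\psi\|_\B$. Almost surely $R>0$, and we put $\varphi=\psi/R$.

If $m\ge\max\{m_0,(2n+1)^3\}$, choose $g$ such that both $R\le2n^{3/2}$ and the conclusion
of Prop.~\ref{prop:random} hold. Appending a multiplication by $R$ to a codelist for
$\varphi$ shows that $W(\psi)\le R\,W(\varphi)$. Thus
$W(\varphi)\ge m^{1/30}/(1600\,n^{5/2})$. For smaller $m$, the asserted bound is at most
$1$ if $c$ is small. It then holds because $\nabla^2\varphi$ has trace zero and an
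eigenvalue of modulus $1$ at some point.

(ii) Form each monomial by multiplying its variables one at a time. When a product of $j$
variables is multiplied by a further variable, the original method has
$[\Lambda_t]=[-\sqrt j,\sqrt j]$, and the previous interval is multiplied by $[-1,1]$. Each
monomial thus receives an interval of magnitude at most $(d-1)^{3/2}$.

The monomials are orthonormal for the uniform distribution on the vertices. The absolute
values of the coefficients therefore sum to at most $\sqrt m\,\|\varphi\|_\B$. Euler's identity
$d(d-1)\varphi(x)=x^T\nabla^2\varphi(x)x$ gives $\|\varphi\|_\B\le n/(d(d-1))$. The final
width is at most $2n\sqrt m\sqrt{d-1}/d\le n\sqrt m$. The interval of the sparse method is
contained in that of the original one \cite[Prop.~4.18]{SM16}.
\end{proof}

If the degree may grow, the number of variables can be held fixed.

\begin{theorem}[fixed dimension]
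\label{thm:fixed}
For every $n\ge61$ and every $C>0$ there is a normalized polynomial $\varphi$ in $n$
variables for which every extended codelist satisfying Conds.~\ref{cond:arith} yields
$\wid[\lambda_\varphi]\ge C$.
\end{theorem}

\begin{proof}
For a large integer $k$, partition $\B$ into $m=k^n$ equal cubes with centers $x^s$. Fix a
smooth function $\chi$ with support in the interior of $\B$ and $\chi(0)=1$. With
probability at least $3/4$ we have $|g|\le\sqrt{2\ln(8m)}$. Choose such a $g$ for which the
conclusion of Prop.~\ref{prop:random} also holds.

The function $\sum_sg_s\chi(k(x-x^s))$ takes the value $g_s$ at $x^s$. Its summands have
disjoint supports, so its Hessian has spectral norm at most $R=C_nk^2\sqrt{\ln k}$, where
$C_n$ depends only on $n$. Polynomials are dense in $C^2(\B)$. Hence there is a polynomial
$\psi$ with $|\psi(x^s)-g_s|\le1/4$ for all $s$ such that $\varphi=\psi/(2R)$ is normalized.
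We obtain $W(\varphi)\ge k^{n/30}/(1600\,nR)$. This tends to infinity with $k$, since
$n/30>2$.
\end{proof}

For quadratic functions the bounds can be matched, and explicit examples suffice.

\begin{theorem}[quadratic functions]
\label{thm:quadratic}
Let $n\ge2$ and consider normalized functions $\varphi(x)=\frac12x^THx$ with $H=H^T$.
\begin{enumerate}
\item[(i)] For the original method, every such $\varphi$ has a codelist with
$\wid[\lambda_\varphi]\le n$. If all eigenvalues of $H$ are $\pm1$, every codelist yields
$\wid[\lambda_\varphi]\ge n$.
\item[(ii)] For the sparse method, every such $\varphi$ has a codelist with
$\wid[\lambda_\varphi]\le2+8\sqrt n$.
\item[(iii)] There is such a $\varphi$ for which every extended codelist satisfying
Conds.~\ref{cond:arith} yields $\wid[\lambda_\varphi]\ge\sqrt n/6$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Write $\varphi=\frac12\sum_l\gamma_l(v_l^Tx)^2$ with the eigenvalues $\gamma_l$ and
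orthonormal eigenvectors $v_l$ of $H$. This codelist yields $\sum_l\gamma_l[0,1]$, which has
width at most $n$.

For the converse, let $J(A)$ be the interval from the sum of the negative to the sum of the
positive eigenvalues of a symmetric matrix $A$. Since
$J(A)=\{\operatorname{tr}(AX)\,|\,0\preceq X\preceq I\}$, we have
$J(A+A')\subseteq J(A)+J(A')$ and $J(cA)=cJ(A)$. Moreover, $J(aa^T)=[0,|a|_2^2]$ lies in
$[\Lambda_s]$, and $J(ab^T+ba^T)=a^Tb+|a|_2|b|_2[-1,1]$ lies in $[\Lambda_t]$. Induction
over the lines gives $J(\nabla^2y_k(x))\subseteq[\lambda_k]$. If all eigenvalues of $H$ are
$\pm1$, then $\wid J(H)=n$.

(ii) Order the pairs $\{l,l'\}$ with $l\ne l'$ and $H_{ll'}\ne0$ by decreasing
$|H_{ll'}|$. Give each pair, as its color, the smallest positive integer not used by an earlier
pair that meets it. Every row of $H$ has $2$-norm at most $1$. A pair with $|H_{ll'}|=\tau$
thus meets at most $2(\tau^{-2}-1)$ earlier pairs. Hence the entries of color $j$ have
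modulus at most $\sqrt{2/j}$, and there are at most $2n$ colors.

The sparse method assigns $[-1,1]$ to the line $x_lx_{l'}$. We first add the terms
$H_{ll'}x_lx_{l'}$ within each color. They involve disjoint sets of variables, so the method
takes the hull of their intervals. For the same reason, the sum of the diagonal terms receives an interval
within $[-1,1]$. Adding these groups gives
\[
\magn[\lambda_\varphi]\le1+\sum\nolimits_{j=1}^{2n}\sqrt{2/j}\le1+4\sqrt n .
\]

(iii) Let $\omega(y)=\max_{x\in\B}\sum_{l\ne l'}|(\nabla^2y(x))_{ll'}|$. We claim
$\omega(y_k)\le\sigma_k$ for every line. Suppose first that $y_k$ depends only on $x_l$ and
$x_{l'}$. A positive semidefinite matrix $A$ satisfies $2|A_{ll'}|\le A_{ll}+A_{l'l'}$.
We apply this to the difference between the upper bound in \eqref{eq:valid} and
$\nabla^2y_k(x)$. Its diagonal entries are at most the corresponding widths, which gives the
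claim. For the other lines, the claim follows by induction from the sum, chain, and product
rules and \eqref{eq:sum}--\eqref{eq:prod}, because the moduli of the entries of $ab^T$ sum to
$|a|_1|b|_1$.

Let $k>n/2$ be the largest power of two not exceeding $n$. Let $H$ be the
Sylvester--Hadamard matrix of order $k$, divided by $\sqrt k$ and padded with zeros. Then
$\varphi$ is normalized and
$\wid[\lambda_\varphi]\ge\omega(\varphi)/n=(k-1)\sqrt k/n\ge\sqrt n/6$.
\end{proof}

\section{Conclusion}
\label{sec:conclusion}

We bounded what can be gained in eigenvalue arithmetic by rewriting the function, adding
unary operations, tightening the ranges, and refining the rules within
Conds.~\ref{cond:arith}. For quadratic functions, the sparse method of \cite{SM16} with a
suitable codelist already has the optimal worst-case order $\sqrt n$. For multilinear
polynomials the worst-case width stays exponential in $n$. For general polynomials it is
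unbounded in every dimension $n\ge61$.

The results have several limitations. The polynomials in Thms.~\ref{thm:main}
and~\ref{thm:fixed} are random, and these theorems say nothing at the dimensions $n\le10$ of
the benchmark in \cite{SM16}. We do not know the optimal exponent between $1/30$ and $1/2$,
nor the smallest dimension in which $W$ is unbounded on normalized polynomials. A wide interval
means that at least one of its endpoints is poor. We do not exclude better results from two
different codelists, one for each endpoint, or from subdividing $\B$. Methods that carry
off-diagonal information, or that bound the terms of the chain and product rules jointly,
need not satisfy Conds.~\ref{cond:arith} and are not covered.

\appendix
\section{Supplementary results}

For a standard Gaussian vector $g\in\R^m$ and $S\subseteq\R^m$, put
$Z_S=\sup_{f\in S}g^T\Pi f/m$ and $w(S)=\E Z_S$.

\begin{lemma}[Gaussian width of $\F_\infty$]
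\label{lem:small}
Under Conds.~\ref{cond:sample} we have $w(\F_\infty)\le16\,m^{-1/3}$.
\end{lemma}

\begin{proof}
Let $\eta=m^{-1/3}$ and $\rho=16\eta$. By Lem.~\ref{lem:gauss}(iii),
$w(\F_0)=w(\D)\le\sqrt{10\ln m/m}\le\rho/2$ for large $m_0$. By monotone convergence it
suffices to show that $w(\F_l)\le\rho$ implies $w(\F_{l+1})\le\rho$. Neither the convex hull
nor the addition of $\Q$ changes $w$. We cover $\D\cup\mathcal C(\F_l)$ by nonempty sets $S$,
each with a number $s\in[\eta,1]$ such that
\begin{equation}
\label{eq:cover}
|f|\le s\quad\text{for all }f\in S,\qquad w(S)\le\rho-s\rho/2 .
\end{equation}
The first set is $\D$, with $s=1$. The second is $\{f\,|\,|f|\le\eta\}$, with $s=\eta$ and
$w(S)\le\eta$. It contains all elements of $\mathcal C(\F_l)$ whose parameter is at most
$\eta$.

For any other element $r(f)$, round the parameter up to a multiple $s$ of $1/m$. Then
$\eta\le s\le1$ and
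\[
f\in U_s:=\{h\in(1-s+1/m)\F_l\,|\,|h|\le s\}.
\]
On $[-s,s]$, we approximate $r$ within $\eta s$ by a continuous piecewise linear function
$\hat r$ with $\hat r(0)=0$, slopes $\pm1$, and breakpoints at the multiples of $\eta s$.
To do so, move outward from zero and choose each slope such that the error at the next
breakpoint is at most $\eta s$. Between two breakpoints $r-\hat r$ is monotone, so the
bound holds there as well. For each $s$, at most $4^{1/\eta+1}$ functions $\hat r$ are needed.

Let $S$ consist of all elements $r(f)$ with the same pair $(s,\hat r)$. They satisfy
$|r(f)|\le s$. The map $f\mapsto\Pi\hat r(f)$ is $1$-Lipschitz in the $2$-norm, so
Lem.~\ref{lem:gauss}(i) gives
\[
w(S)\le\eta s+\E\sup_{f\in U_s}\frac{g^Tf}{m}
\le\eta s+w(U_s)+s\sqrt{\frac{\dim\Q}{m}}
\le2\eta s+\Big(1-s+\frac1m\Big)\rho .
\]
Here we used $\dim\Q\le2n+1\le m^{1/3}$. Since $2\eta=\rho/8$ and $1/m\le\eta^2s$, condition
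\eqref{eq:cover} holds for large $m_0$.

The cover has $M\le2+m\,4^{1/\eta+1}$ members. For each of them, Lem.~\ref{lem:gauss}(ii)
yields
\[
\E\max\{Z_S-w(S)-s\rho/4,\,0\}\le\int_{s\rho/4}^\infty e^{-mz^2/(2s^2)}\,dz
\le\frac{4s}{m\rho}\,e^{-m\rho^2/32}\le e^{-8/\eta}.
\]
By \eqref{eq:cover}, we also have $w(S)+s\rho/4\le\rho-\eta\rho/4=\rho-4\eta^2$. Therefore
\[
w(\F_{l+1})\le\E\max_SZ_S\le\rho-4\eta^2+Me^{-8/\eta}\le\rho
\]
if $m_0$ is large enough. The choice of $m_0$ does not depend on $l$, on $n$, or on the
points.
\end{proof}

\end{document}
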